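# Sampling Convex Programmes with Unattained Infima

Claude

*Autonomous unpublished manuscript*

We study convex programmes in $R^n$ whose objective and $m$ constraint functions are expectations of finite, nonnegative, random convex functions, each observed through its own independent sample. The feasible region may be unbounded and the infimum need not be attained. We show that $O\big((n+\ln\frac{m+1}{\delta})/\epsilon^2\big)$ observations of each function suffice for the following to hold with probability $1-\delta$. If the sample averages can be brought below prescribed levels, then the least-norm solution of a randomly relaxed sample system meets these levels, within $\epsilon M$, for the true expectations of the integrands truncated at $M$. No Lipschitz constant, diameter or moment enters the bound. Its order in $n$, $\delta$ and $\epsilon$ is optimal, and neither the truncation nor the relaxation can be omitted. We deduce that the sample infima converge almost surely to the true infimum whenever the expectations are finite and Slater's condition holds. For $m=0$ and finite second moments we also obtain their limit law.

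## 1. INTRODUCTION

This paper concerns the programme

$$\text{minimize } F_0(x)\quad\text{subject to: } x\in X,\quad F_j(x)\le b_j,\quad j\in I=\{1,\dots,m\},\tag{1.1}$$

where $X\subset R^n$ is nonempty, closed and convex, $b_j\ge0$, and $F_j(x)=Ef_j(x,\xi)$. The random element $\xi$ has an unknown law $P$ on a measurable space $\Omega$. Throughout, each $f_j:R^n\times\Omega\to[0,\infty)$ is convex in $x$ and measurable in $\xi$. The case $m=0$ is allowed.

We are given independent observations $\xi_{ji}$, $0\le j\le m$, $1\le i\le N$, with law $P$. Let $v$ be the infimum of (1.1), and let $v_N$ be the infimum obtained on replacing each $F_j$ by

$$F_{j,N}(x)=\frac1N\sum_{i=1}^N f_j(x,\xi_{ji}).$$

When the objective and the feasible region share a direction of recession, $v$ need not be attained. Abrams [1] treated such degenerate programmes by projecting out the directions of recession. For analytic data, Obuchowska [10] constructed an infimal trajectory, a feasible curve along which a logarithmic penalty function tends to the infimum. Both methods presuppose exact data. With sampled data there is a further difficulty. An infimal trajectory leaves every bounded set, and far from the origin the sample averages may bear no resemblance to the expectations.

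The standard consistency theorem for convex sample programmes assumes a nonempty bounded solution set [16, Theorem 5.4]. The standard sample size bounds involve a diameter and a Lipschitz constant [17, 19]. The same is true of the sharper bounds for convex integrands in [15, 5], while the localized bounds in [11] depend on the size of the set of nearly optimal points. Feldman [6] showed that, without a Lipschitz bound, uniform convergence can fail already in the plane.

Bounds free of a length scale are known in special cases. These include almost sure convex constraints [3, 4] and truncated least squares [7]. They also include integrands of bounded range on a convex body, for which exponential weights give the order $n/\epsilon^2$ up to a logarithmic factor [2]. Risks without minimizers are studied in [18] for losses of linear predictors.

We prove a bound of this kind, without logarithmic loss, for arbitrary nonnegative convex integrands. To our knowledge no such bound was available in this generality. Since a sample cannot detect a huge cost of tiny probability, the bound is stated for the truncated expectations

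$$F_j^M(x)=E\min\{f_j(x,\xi),M\},\qquad M>0,$$

which are in general not convex. For $m=0$ it implies that, with probability at least $1-\delta$,

$$\sqrt{\inf_X F_0^M}\ \le\ \sqrt{v_N}+7\sqrt{\frac{M\,(n+\ln(3/\delta))}{N}}.\tag{1.2}$$

The main result, Theorem 3.1, also produces a point and allows expectation constraints.

Our method replaces a small fraction of the sampled functions $f$ by $(f-\tau)_+=\max\{f-\tau,0\}$, with random thresholds $\tau$. Almost surely, at most $n$ thresholds are met with equality at any point. We show that, as a result, the dependence of the solution on the sample costs only a factor $2^n$ in an exponential moment. The count of equalities is familiar from quantile regression [9]. The device of summing probabilities over the configurations which determine the solution goes back, for almost sure constraints, to Campi and Garatti [4].

## 2. PRELIMINARY RESULTS

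In this section there is a single integrand $f$, with expectation $F$ and truncated expectations $F^M$. For a finite list $S$ of pairs $(\xi_i,\tau_i)\in\Omega\times[0,1)$ and a real number $B$, put

$$K(S,B)=\Big\{x\in X\ \Big|\ \sum_i\big(f(x,\xi_i)-\tau_i\big)_+\le B\Big\}.$$

This set is closed and convex. When it is nonempty, $x(S,B)$ denotes its point of least Euclidean norm. The set and the point depend measurably on the data [13, Chapter 14].

DEFINITION 2.1. A pair $(\xi,\tau)$ is called

(i) *active* at $x$ if $\tau=0$ or $f(x,\xi)>\tau$;

(ii) *tied* at $x$ if $f(x,\xi)=\tau>0$;

(iii) *idle* at $x$ if $f(x,\xi)<\tau$.

Since $f\ge0$, exactly one of these cases occurs.

LEMMA 2.1. *Fix $\xi_1,\dots,\xi_k$. For almost every $(\tau_1,\dots,\tau_k)\in(0,1)^k$, there is no point of $R^n$ at which more than $n$ pairs are tied.*

*Proof.* For any $n+1$ indices, the map $x\mapsto(f(x,\xi_{i_0}),\dots,f(x,\xi_{i_n}))$ from $R^n$ to $R^{n+1}$ is locally Lipschitz. Its image therefore has Lebesgue measure zero. There are finitely many choices of indices. ∎

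LEMMA 2.2. *Suppose that the first $a$ pairs of $S$ are active at $x$, the next $h$ are tied, and the rest are idle. Let $S^0$ be obtained by deleting the idle pairs and replacing $\tau_1,\dots,\tau_a$ by $0$, and let $y=B+\tau_1+\dots+\tau_a$. Then $x$ is the least-norm point of $K(S,B)$ if and only if it is the least-norm point of $K(S^0,y)$.*

*Proof.* In a neighbourhood of $x$, an active pair contributes $f(\cdot,\xi_i)-\tau_i$ to the sum and an idle pair contributes $0$. Hence the two sets coincide near $x$. A local minimizer of the norm on a convex set is a global minimizer. ∎

We call $S$ a *Poisson list with parameters* $(\alpha,\beta)$ if its length is Poisson with mean $\alpha+\beta$ and, given the length, its pairs are independent with law $\mu/(\alpha+\beta)$, where

$$\mu=P\otimes\big(\alpha\delta_0+\beta\,\mathrm{Leb}_{(0,1)}\big).$$

Here $\delta_0$ is the unit mass at $0$ and $\mathrm{Leb}$ is Lebesgue measure. The next lemma is the central step of the paper.

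LEMMA 2.3. *Let $\alpha,\beta,\gamma>0$ satisfy*

$$\beta e^{\gamma}\le2\alpha(1-e^{-\gamma}).\tag{2.1}$$

*Let $S$ be a Poisson list with parameters $(\alpha,\beta)$. Let $B=B_0+\zeta/\gamma$, where $B_0$ is a constant and $\zeta$ is an independent exponential variable with mean $1$. Then*

$$E\Big[\exp\Big(\frac\beta2F^1\big(x(S,B)\big)-\gamma B\Big);\ K(S,B)\ne\emptyset\Big]\le2^n.\tag{2.2}$$

*Proof.* When $K(S,B)\ne\emptyset$, write $x=x(S,B)$, let $h$ be the number of pairs tied at $x$, and put

$$Q=\sum_{i:\,\tau_i=0}\min\{f(x,\xi_i),1\},\qquad H=2^{-h}\exp\Big(\frac\beta2F^1(x)-\gamma Q\Big).$$

Otherwise put $H=0$. We have $Q\le B$ because $x\in K(S,B)$, and $h\le n$ almost surely by Lemma 2.1. It is therefore enough to prove that $EH\le1$.

Let $\varphi$ be the density of $B$. It equals $\gamma e^{-\gamma(y-B_0)}$ for $y\ge B_0$ and vanishes elsewhere, so

$$\varphi(y-\tau)\le e^\gamma\varphi(y),\qquad y\in R,\quad 0\le\tau\le1.\tag{2.3}$$

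Classify the pairs by their type at $x(S,B)$. By symmetry,

$$EH=e^{-\alpha-\beta}\sum_{a,h,c\ge0}\frac1{a!\,h!\,c!}\int_{A_{a,h,c}}H\,\varphi(B)\,dB\,d\mu^{a+h+c}.\tag{2.4}$$

Here $A_{a,h,c}$ is the set on which $K(S,B)\ne\emptyset$, the first $a$ pairs are active, the next $h$ are tied, and the last $c$ are idle.

In each integral substitute $y=B+\tau_1+\dots+\tau_a$ for $B$, and set

$$\omega=(\xi_1,\dots,\xi_{a+h},\tau_{a+1},\dots,\tau_{a+h},y).$$

Let $d\omega$ be the product of $P^{a+h}$ and Lebesgue measure on $(0,1)^h\times R$. The variable $\omega$ determines the list $S^0$ of Lemma 2.2, and hence the point $x(\omega)=x(S^0,y)$ if it exists. Let $T_{a,h}$ be the set of $\omega$ for which it exists and the last $h$ pairs of $S^0$ are tied at it. None of $d\omega$, $x(\omega)$ and $T_{a,h}$ depends on $\alpha$ or $\beta$.

By Lemma 2.2, used in both directions, membership of $A_{a,h,c}$ is equivalent to the following three conditions: $\omega\in T_{a,h}$, the first $a$ pairs are active at $x(\omega)$, and the last $c$ pairs are idle at $x(\omega)$. In that case $x(S,B)=x(\omega)$.

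We can now integrate out the remaining variables with $\omega$ fixed. The set of pairs idle at $x(\omega)$ has $\mu$-measure $\beta(1-F^1(x(\omega)))$, and the sum over $c$ gives the exponential of this number. For $i\le a$ the threshold $\tau_i$ ranges over $\{0\}\cup(0,r_i)$, where $r_i=\min\{f(x(\omega),\xi_i),1\}$. Thus (2.4) becomes

$$EH=\sum_{a,h\ge0}\frac{(\beta/2)^h}{a!\,h!}\int_{T_{a,h}}e^{-\alpha-\beta F^1(x(\omega))/2}\left[\int\varphi\Big(y-\sum_{i=1}^a\tau_i\Big)\prod_{i=1}^a\pi_i(d\tau_i)\right]d\omega,\tag{2.5}$$

where

$$\pi_i=\alpha e^{-\gamma r_i}\delta_0+\beta\,\mathrm{Leb}_{(0,r_i)}.$$

Next repeat the calculation for a Poisson list $S'$ with parameters $(\alpha,\beta/2)$, with the indicator of $K(S',B)\neq\emptyset$ in place of $H$. It shows that the probability of this event equals the right side of (2.5) with each $\pi_i$ replaced by

$$\pi_i'=\alpha\delta_0+\frac\beta2\,\mathrm{Leb}_{(0,r_i)}.$$

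By concavity, $1-e^{-\gamma r_i}\ge r_i(1-e^{-\gamma})$. Hence (2.3) and (2.1) give, for every real $z$,

$$\int\varphi(z-\tau)\,(\pi_i-\pi_i')(d\tau)\le r_i\,\varphi(z)\Big(\frac\beta2e^\gamma-\alpha(1-e^{-\gamma})\Big)\le0.$$

Replacing $\pi_i$ by $\pi'_i$, one index at a time, therefore does not decrease the bracket in (2.5). Consequently $EH\le\Pr\{K(S',B)\ne\emptyset\}\le1$. ∎

The last lemma of this section removes the truncation in the limit. Its proof uses the reduction of Abrams [1] and the following fact [10, Lemma 2.3]. If a finite convex function is bounded above on a sequence with $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to p$, then it is nonincreasing along every line with direction $p$.

LEMMA 2.4. *If $F$ is finite on a nonempty convex set $Y\subset R^n$, not necessarily closed, then*

$$\lim_{M\to\infty}\inf_YF^M=\inf_YF.$$

*Proof.* The limit $w$ exists by monotonicity, and $w\le\inf_YF<\infty$. We prove the reverse inequality by induction on $n$, the case $n=0$ being monotone convergence. Choose $x_k\in Y$ with $F^k(x_k)\le w+1/k$.

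Suppose first that a subsequence converges to some $\bar x$. Fatou's lemma gives $F(\bar x)\le w$. For $x_0\in\operatorname{rint}Y$ and $0<\theta<1$, the point $(1-\theta)\bar x+\theta x_0$ lies in $Y$ and has value at most $(1-\theta)w+\theta F(x_0)$. Letting $\theta\to0$ gives $\inf_YF\le w$.

Otherwise we may assume that $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to p$. Then $p$ is a direction of recession of $\operatorname{cl}Y$, and hence of $\operatorname{rint}Y$ [12, Section 8]. By Fatou's lemma, $\liminf_kf(x_k,\xi)<\infty$ for almost every $\xi$. For such $\xi$ the function $f(\cdot,\xi)$ is nonincreasing in the direction $p$. Define

$$g(x,\xi)=\inf_{t\in R}f(x+tp,\xi),\qquad G(x)=Eg(x,\xi).\tag{2.6}$$

The integrand $g$ is convex, is constant along $p$, and satisfies $0\le g\le f$. For $x\in\operatorname{rint}Y$, dominated convergence gives $G(x)=\lim_{t\to\infty}F(x+tp)\ge\inf_YF$. Since $G$ is convex and finite on $Y$, it follows that $\inf_YG\ge\inf_YF$. The induction hypothesis, applied to $g$ and the projection of $Y$ onto $p^\perp$, yields

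$$\inf_YF\le\inf_YG=\lim_{M\to\infty}\inf_YG^M\le w.\qquad∎$$

## 3. RANDOM RELAXATION AND SAMPLE INFIMA

We treat the objective as one more constraint by assigning to it a level $b_0\ge0$. The sample system is then

$$x\in X,\qquad F_{j,N}(x)\le b_j,\quad j\in I\cup\{0\}.\tag{3.1}$$

It is solvable whenever $b_0>v_N$, whether or not $v_N$ is attained.

Fix $M>0$ and $\delta\in(0,1)$, and put

$$d=n+\ln\frac{3(m+1)}\delta,\qquad \epsilon=\sqrt{d/N},$$

$$\gamma_j=\frac{\epsilon}{\sqrt{b_j/M}+7\epsilon},\qquad\alpha_j=Ne^{-4\gamma_j},\qquad\beta_j=2N\gamma_je^{-6\gamma_j}.$$

For each $j$ draw a Poisson variable $k_j$ with mean $\alpha_j+\beta_j$ and an exponential variable $\zeta_j$ with mean $1$. Draw also thresholds $\tau_{ji}$, each equal to $0$ with probability $\alpha_j/(\alpha_j+\beta_j)$ and otherwise uniform on $(0,M)$. All these variables are independent of one another and of the observations. The *relaxed system* is

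$$x\in X,\qquad\sum_{i=1}^{\min\{k_j,N\}}\big(f_j(x,\xi_{ji})-\tau_{ji}\big)_+\le Nb_j+\frac{M\zeta_j}{\gamma_j},\quad j\in I\cup\{0\}.\tag{3.2}$$

It is convex, and every solution of (3.1) solves it. If (3.2) is solvable, let $\hat x$ be its solution of least norm.

THEOREM 3.1. *Let the levels $b_0,\dots,b_m\ge0$ be fixed in advance. With probability at least $1-\delta$, either (3.2), and hence (3.1), has no solution, or*

$$\sqrt{F_j^M(\hat x)}\le\sqrt{b_j}+7\sqrt{\frac{Md}{N}},\qquad j\in I\cup\{0\}.\tag{3.3}$$

*In the latter case $F_j^M(\hat x)\le b_j+14M\sqrt{d/N}$ for all $j$.*

*Proof.* After dividing the integrands and the levels by $M$, we may assume that $M=1$. Put $\ell=\ln(3(m+1)/\delta)$. It suffices to show, for each $j$, that $\hat x$ exists and violates the $j$th inequality with probability at most $3e^{-\ell}$.

Fix $j$ and omit it from the notation. If $\sqrt b+7\epsilon>1$, the inequality holds because $F^1\le1$. We may thus assume that $\epsilon\le\gamma\le1/7$.

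Condition on all variables belonging to the other indices, and absorb their constraints in (3.2) into $X$. If the resulting set is empty, there is nothing to prove. Otherwise extend the $j$th sample to an infinite independent sequence, and let $S$ consist of the first $k$ pairs $(\xi_i,\tau_i)$. This is a Poisson list with parameters $(\alpha,\beta)$. With $B=Nb+\zeta/\gamma$, the solution set of (3.2) is $K(S,B)$ whenever $k\le N$.

We exclude three events. The first is $k>N$. Since $\alpha+\beta\le Ne^{-4\gamma}(1+2\gamma)\le Ne^{-2\gamma}$,

$$\Pr\{k>N\}\le e^{-2\gamma N}Ee^{2\gamma k}\le\exp\big(N(1-e^{-2\gamma}-2\gamma)\big)\le e^{-N\gamma^2}\le e^{-\ell}.$$

The second is $\zeta>\ell$, which has probability $e^{-\ell}$. The third is that $K(S,B)\ne\emptyset$ and

$$\frac\beta2F^1\big(x(S,B)\big)>\gamma B+n\ln2+\ell.$$

Condition (2.1) holds because $1-e^{-\gamma}\ge\gamma e^{-\gamma}$. By Lemma 2.3 and Markov's inequality, the third event also has probability at most $e^{-\ell}$.

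Outside these events, if $\hat x$ exists, then $N\gamma e^{-6\gamma}F^1(\hat x)\le\gamma Nb+2d$. Equivalently,

$$F^1(\hat x)\le e^{6\gamma}\big(b+2\epsilon^2/\gamma\big).$$

The definition of $\gamma$ gives

$$e^{3\gamma}\le\frac1{1-3\gamma}=\frac{\sqrt b+7\epsilon}{\sqrt b+4\epsilon},\qquad b+\frac{2\epsilon^2}\gamma=b+2\epsilon\sqrt b+14\epsilon^2\le(\sqrt b+4\epsilon)^2.$$

Hence $F^1(\hat x)\le(\sqrt b+7\epsilon)^2$, which is (3.3). The last assertion follows because $u-b\le2(\sqrt u-\sqrt b)$ for $b\le u\le1$. ∎

*Remark 1.* By rescaling, each function may be given its own truncation level. In particular, take $f_j=(\psi)_+$ and $b_j=0$, where $\psi(x,\xi)\le0$ is a random convex constraint. Then (3.3) gives $P\{\psi(\hat x,\xi)\ge M\}\le49d/N$, however small $M$ has been chosen. This is the order of the bound in [4].

We now return to the programme (1.1). Put $\rho=7\sqrt{Md/N}$ and

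$$v^M(\rho)=\inf\Big\{F_0^M(x)\ \Big|\ x\in X,\ \sqrt{F_j^M(x)}\le\sqrt{b_j}+\rho,\ j\in I\Big\},$$

with $\inf\emptyset=\infty$. For $m=0$ this is simply $v^M=\inf_XF_0^M$.

The level $b_0$ can also be chosen from the data. Take two independent copies of the whole sample, and let $w$ be the larger of their two sample infima. If $w<\infty$, let $\tilde x$ be the point $\hat x$ computed from the copy with the smaller infimum (the first copy in case of equality), at the level $b_0=(\sqrt w+\epsilon\sqrt M)^2$. This point exists because $b_0>w$.

THEOREM 3.2. (i) *With probability at least $1-\delta$, we have $\sqrt{v^M(\rho)}\le\sqrt{v_N}+\rho$.*

(ii) *With probability at least $1-2\delta$, either $w=\infty$, or $\tilde x$ satisfies the inequalities (3.3) for $j\in I$ and*

$$\sqrt{F_0^M(\tilde x)}\le\sqrt w+8\sqrt{Md/N}.$$

(iii) *If $m=0$ and $f_0\le M$ on $X\times\Omega$, then $F_0(\tilde x)\le v+17M\sqrt{d/N}$ with probability at least $1-3\delta$.*

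*Proof.* (i) Let $b_0\ge0$ satisfy $\sqrt{b_0}+\rho<\sqrt{v^M(\rho)}$. No point of $X$ satisfies (3.3), so Theorem 3.1 gives $\Pr\{v_N<b_0\}\le\delta$. The event on which (i) fails is an increasing union of events of this form.

(ii) To each copy assign the level $(\sqrt{v_N'}+\epsilon\sqrt M)^2$, where $v_N'$ is the infimum of the other copy, provided that it is finite. This level is independent of the copy to which it is assigned, so Theorem 3.1 applies conditionally. With probability at least $1-2\delta$ its conclusion holds for both copies, and one of them produces $\tilde x$.

(iii) For each $z\in X$, Hoeffding's inequality gives $\Pr\{v_N>F_0(z)+M\epsilon\}\le e^{-2d}$. Letting $F_0(z)$ decrease to $v$, we find that $w\le v+M\epsilon$ with probability at least $1-2e^{-2d}\ge1-\delta$. Moreover $F_0=F_0^M\le M$ on $X$, so the inequality in (ii) implies $F_0(\tilde x)\le w+16M\epsilon$. ∎

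Part (i) contains (1.2). It leads to limit theorems that require neither attainment nor bounded level sets.

THEOREM 3.3. (i) *If $m=0$, then $v_N\to v^\infty:=\lim_{M\to\infty}v^M$ almost surely. No integrability is required.*

(ii) *If all $F_j$ are finite on $X$, and some $x\in X$ satisfies $F_j(x)<b_j$ for all $j\in I$, then $v_N\to v$ almost surely.*

(iii) *If $m=0$ and $Ef_0(x,\xi)^2<\infty$ for all $x\in R^n$, then $\sqrt N(v_N-v)$ converges in distribution to the minimum of a centred Gaussian process over a nonempty compact convex set.*

*Proof.* (i) Inequality (1.2) with $\delta=N^{-2}$ and the Borel–Cantelli lemma give $\liminf v_N\ge v^M$ almost surely for every positive integer $M$. Hence $\liminf v_N\ge v^\infty$.

For the upper bound we may assume that $v^\infty<\infty$. For every $x\in X$,

$$\min\{v_N,M/N\}\le\frac1N\sum_{i=1}^N\min\{f_0(x,\xi_{0i}),M\}.$$

Take expectations, then the infimum over $x$, and let $M\to\infty$. This gives $Ev_N\le v^\infty$. The quantity $Nv_N$ is superadditive over consecutive blocks of the independent observations. By Kingman's theorem [8], $v_N$ therefore converges almost surely to the constant $\sup_NEv_N\le v^\infty$.

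(ii) By [12, Theorem 28.2], strict feasibility provides multipliers $y_j\ge0$ such that

$$v=\inf_X\Big(F_0+\sum_{j\in I}y_jF_j\Big)-\sum_{j\in I}y_jb_j.$$

The same expression formed from the sample averages is at most $v_N$. It converges almost surely to $v$, by part (i) and Lemma 2.4 applied to the integrand $f_0(x,\xi_0)+\sum_{j\in I}y_jf_j(x,\xi_j)$ on $\Omega^{m+1}$. Thus $\liminf v_N\ge v$.

By convexity there are strictly feasible points with objective value arbitrarily close to $v$. The strong law of large numbers at these points gives $\limsup v_N\le v$.

(iii) Write $f=f_0$ and $F=F_0$. Suppose that $F$ and $X$ have a common direction of recession $p\ne0$. Applying Fatou's lemma along $x+kp$, as in Lemma 2.4, we see that $f(\cdot,\xi)$ is nonincreasing in the direction $p$ for almost every $\xi$. Replacing $f$ by the integrand $g$ of (2.6) therefore changes neither $v$ nor, almost surely, any $v_N$.

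The expectation and the sample averages of $g$ are continuous and constant along $p$. We may thus replace $X$ by the closure of its projection onto $p^\perp$. The moment assumption is preserved, since $0\le g\le f$. After at most $n$ such steps no common direction of recession remains. The reduced programme, for which we keep the same notation, then has a nonempty compact convex solution set $X^*$.

Let $D$ be a closed ball containing $X^*$ in its interior. On a larger cube, $f(\cdot,\xi)$ lies between $0$ and the maximum of its values at the vertices. By convexity it has a square integrable Lipschitz constant on $D$. The sample averages converge to $F$ uniformly on $D$ almost surely. Hence, for large $N$, their minimum over $X\cap D$ is attained in the interior of $D$, and by convexity it equals $v_N$.

Finally we apply [16, Theorem 5.7] on $X\cap D$. For a compact feasible set and a square integrable integrand with a square integrable Lipschitz constant, it states that $\sqrt N(v_N-v)$ converges in distribution to $\min_{x\in X^*}Z(x)$. Here $Z$ is the centred Gaussian process with the covariance of $f(\cdot,\xi)$. ∎

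## 4. EXAMPLES AND CONCLUDING REMARKS

Three examples show the limits of Theorem 3.1. In each of them $m=0$ and $X=R^n$, and the index $0$ is omitted.

*Example 1 (the order is optimal).* Let $\xi=(i,\sigma)$ be uniform on $\{1,\dots,n\}\times\{0,1\}$, and let $f(x,\xi)=|x_i-\sigma|$. Then $v=v^1=1/2$. If $D_i$ is the number of observations $(i,1)$ minus the number of observations $(i,0)$, then

$$v^1-v_N=\frac1{2N}\sum_{i=1}^n|D_i|.$$

For $N\ge n$ we have $ED_i^2=N/n$ and $ED_i^4\le4(N/n)^2$. Hölder's inequality gives $E|D_i|\ge\frac12\sqrt{N/n}$, so

$$v^1-Ev_N\ge\tfrac14\sqrt{n/N}.$$

Changing one observation changes $v_N$ by at most $1/N$, so its variance is at most $1/N$. For large $n$, a gap of order $\sqrt{n/N}$ thus occurs with probability close to one. For $n=1$, small $\delta$ and large $N$, the central limit theorem gives a gap of order $\sqrt{\ln(1/\delta)/N}$ with probability exceeding $\delta$. Both terms in (1.2) are therefore needed. As Theorem 3.1 implies (1.2), no other choice of $\hat x$ can improve its order in $n$, $\delta$ and $N$.

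*Example 2 (truncation is needed).* Let $n=1$. Let $f=e^{-x}$ with probability $1-q$, and $f=e^x/q$ with probability $q$. Then $v=2\sqrt{1-q}$, whereas $v_N=0$ with probability at least $(1-q)^N$. Since $q$ is arbitrary, no sample size depending only on $n$, $\delta$ and the accuracy makes $v_N$ close to $v$, even though $v\le2$.

*Example 3 (relaxation is needed).* This construction borrows from [6, 14] the ideas of placing random obstacles at points in convex position and of encoding the sample in the solution.

Fix $N$, let $n=2$, and let $\xi$ be uniform on $\{1,\dots,k\}$. Choose $c_1,\dots,c_k\in(0,1)$ linearly independent over the rationals, and put $a_\xi=(1,c_\xi)$. For a sample $S$ of size $N$, let $r_S$ be the average of its vectors $a_\xi$, and let $x_S=r_S/\|r_S\|^2$.

The points $x_S$ lie on the circle $\|x\|^2=x_1$, and $x_S$ determines which outcomes occur in $S$. Let $W_\xi$ be the convex hull of the points $x_S$ for which $\xi$ occurs in $S$. The remaining points $x_S$ lie outside $W_\xi$. Define

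$$f(x,\xi)=\tfrac14\big(2-\langle a_\xi,x\rangle\big)_++L\operatorname{dist}(x,W_\xi),$$

with $L$ so large that the second term is at least $1$ at those remaining points.

For the sample $S$, the inequality $F_N(x)\le1/4$ implies $\langle r_S,x\rangle\ge1$. The least-norm point of this half-plane is $x_S$, and $F_N(x_S)=1/4$. Hence $x_S$ is the least-norm solution of (3.1) with $b_0=1/4$. However,

$$F^1(x_S)\ge1-N/k$$

for every sample, and $k$ may be arbitrarily large. Theorem 3.1 is thus false for the unrelaxed system, already in the plane.

In summary, the distance one must travel to approach the infimum of (1.1) has no effect on the number of observations needed to control the truncated expectations. That number is governed by the dimension, the accuracy and the confidence level, with a logarithmic term for the number of constraints.

The proof of Theorem 3.1 uses the independence of the samples of different functions. We do not know whether the logarithmic dependence on $m$ persists when one sample serves all of them. We have also not addressed the arithmetic cost of solving (3.2), which may depend on the scale of the data.
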